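# A Short Solution of Inverse Parametric Linear/Quadratic Programming Problems via Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Solutions of parametric linear and quadratic programming problems are piecewise affine, and the inverse problem asks for a program that produces a prescribed function. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara showed that any continuous piecewise affine function over a polytopic partition of a polytope can be recovered with one auxiliary scalar variable. This paper gives a short, self-contained proof of their theorem, including uniqueness of the optimal solution. The constraints are written directly in terms of the distances to the given regions, and optimality is checked by substitution. No subdivision of the partition, convex hull or difference-of-convex decomposition is needed. The proof applies to any finite polyhedral cover of a convex polyhedron, bounded or not. It also yields the known recovery of such control laws with two prediction steps, the second input being artificial.

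**Keywords** Parametric convex programming · Inverse optimality · Piecewise affine functions · Exact penalties

## 1 Introduction

Parametric programming underlies explicit model predictive control, where the optimal input is a piecewise affine (PWA) function of the state [1]. Inverse optimality starts from the function and seeks the program. Baes, Diehl and Necoara [2] solved this problem for continuous feedback laws using general convex programs, and asked whether linear programs suffice for continuous PWA laws.

Two kinds of positive answer are available. Hempel, Goulart and Lygeros [3, 4] obtain a PWA function with $d_u$ components as a linear image of the solution of a linear program with at most $2d_u$ variables. They rely on the theorem that a continuous PWA function is a difference of convex PWA functions [5–7]; see [8] for a recent account.

Nguyen et al. [9] need only $d_u+1$ variables. They subdivide the partition until it admits a convex lifting, invoking a theorem on hyperplane arrangements from [10]. They then take the convex hull of the lifted vertices and examine its faces. Unbounded partitions are treated in [11].

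This paper proves the main result of [9] by a more direct route: *any continuous PWA function on a convex polyhedron is a component of the unique solution of a parametric linear/quadratic program with one auxiliary scalar variable.* One convex constraint is assigned to each region. It contains the affine piece of that region and the distances to all the *other* regions. The complete proof consists of Propositions 4.1 and 4.2 and Theorem 5.1, each proved in a few lines. Its only tools are the triangle inequality and the elimination of variables from linear inequalities.

The ingredients have classical sources. A Lipschitz constant times a distance is the standard exact penalty [12, Proposition 2.4.3]. Summing all the functions of a family except one is the usual device for showing that a maximum of differences of convex functions is again such a difference [13]. Treating the regions one at a time is close in spirit to Zalgaller's decomposition [7], and the resulting value function is a control function in the sense of [14]. The use of an auxiliary height variable comes from [2, 9]. The contribution here is to combine these ideas into a direct proof, which I have not seen in the literature.

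## 2 Notation and Definitions

Let $\mathcal I_N:=\{1,\dots,N\}$. Throughout, $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix. Thus $\|w\|\le t$ stands for the linear inequalities $-t\le w_k\le t$. A polyhedron is the solution set of finitely many non-strict linear inequalities, so it is closed and convex. A polytope is a bounded polyhedron.

**Definition 2.1** A *polyhedral cover* of a polyhedron $\mathcal X\subseteq\mathbb R^{d_x}$ is a family $\{\mathcal X_i\}_{i\in\mathcal I_N}$ of nonempty polyhedra, called regions, whose union is $\mathcal X$. It is a *polytopic partition* if the regions are full dimensional polytopes with pairwise disjoint interiors.

**Definition 2.2** A function $f:\mathcal X\to\mathbb R^{d_u}$ is *continuous PWA* over this cover if there are affine maps $f_i(x)=F_ix+G_i$ such that $f=f_i$ on $\mathcal X_i$ for each $i\in\mathcal I_N$.

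The regions are closed, so continuity is contained in this definition. Each $f_i$ is regarded as a map on all of $\mathbb R^{d_x}$.

We will use Fourier–Motzkin elimination: *the projection of a polyhedron onto some of its coordinates is a polyhedron.* Indeed, a system of linear inequalities in $(w,t)$, with $t$ scalar, consists of conditions on $w$ alone and of affine bounds $\alpha_k(w)\le t$ and $t\le\beta_l(w)$. A suitable $t$ exists exactly when the former conditions hold and $\alpha_k(w)\le\beta_l(w)$ for all $k,l$. Repeating this step removes any number of coordinates.

## 3 Problem Statement

The following is the only standing assumption.

**Assumption 3.1** *The function $f:\mathcal X\to\mathbb R^{d_u}$ is continuous PWA over a polyhedral cover $\{\mathcal X_i\}_{i\in\mathcal I_N}$ of a polyhedron $\mathcal X$.*

It includes every polytopic partition of a polytope, whether or not the partition is face-to-face or convexly liftable.

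**Problem statement:** Find a linear or convex quadratic cost $J$ and matrices $H_x,H_z,H_u,K$ such that, for every $x\in\mathcal X$, the problem

$$
\min_{z\in\mathbb R,\ u\in\mathbb R^{d_u}} J(x,z,u)\quad\text{s.t.}\quad H_xx+H_zz+H_uu\le K \tag{1}
$$

has a unique optimal solution, whose $u$-component is $f(x)$.

## 4 Constructive Distance based Approach

### 4.1 Penalties for the Regions

Choose $L>0$ with $L\ge\|F_i-F_j\|$ for all $i,j$, and define

$$
\rho_i(x):=L\min_{y\in\mathcal X_i}\|x-y\|,\qquad \ell(x):=\sum_{j\in\mathcal I_N}\rho_j(x). \tag{2}
$$

The penalty $\rho_i$ vanishes on $\mathcal X_i$. Elsewhere, it bounds the error made by using $f_i$ in place of $f$.

**Proposition 4.1** *For all $x\in\mathcal X$ and $i\in\mathcal I_N$, we have $\|f(x)-f_i(x)\|\le\rho_i(x)$.*

*Proof:* Let $y$ be a point of $\mathcal X_i$ nearest to $x$. The segment $[y,x]$ lies in $\mathcal X$, and each region that meets it does so in a closed subsegment. The endpoints of these subsegments cut $[y,x]$ into finitely many pieces, each contained in a region. Along a piece $[p,q]\subseteq\mathcal X_j$, the function $f-f_i$ changes by $(F_j-F_i)(q-p)$, which has norm at most $L\|q-p\|$. The lengths of the pieces add up to $\|x-y\|$, and $f(y)-f_i(y)=0$. The triangle inequality gives the claim. □

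### 4.2 Construction of the Constraint Set

Let $\Pi$ be the set of all $(x,z,u)$ with $x\in\mathcal X$ and

$$
\boxed{\ \|u-f_i(x)\|+\sum_{j\ne i}\rho_j(x)\le z\qquad\text{for all } i\in\mathcal I_N.\ } \tag{3}
$$

**Proposition 4.2** *The set $\Pi$ is a polyhedron.*

*Proof:* By (2), a point $(x,z,u)$ belongs to $\Pi$ if and only if there are vectors $y_j$ and scalars $t_j$ such that, for all $i,j\in\mathcal I_N$,

$$
x\in\mathcal X,\qquad y_j\in\mathcal X_j,\qquad L\|x-y_j\|\le t_j,\qquad \|u-f_i(x)\|+\sum_{k\ne i}t_k\le z. \tag{4}
$$

These are finitely many linear inequalities. Hence $\Pi$ is a projection of a polyhedron. □

Eliminating the $y_j$ and $t_j$ from (4) produces the matrices $H_x,H_z,H_u,K$. The eliminated variables do not appear in problem (1).

## 5 Solution to the Inverse Problem

### 5.1 Main Result

**Theorem 5.1** *Let Assumption 3.1 hold. For every $x\in\mathcal X$, the pair $(z,u)=(\ell(x),f(x))$ is the unique optimal solution of the linear program*

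$$
\min_{z,u}\ z\quad\text{s.t.}\quad (x,z,u)\in\Pi. \tag{5}
$$

*The same holds for the quadratic cost $z^2$ and, more generally, for the cost $(z-\sigma(x))^2$ with any function $\sigma\le\ell$ on $\mathcal X$.*

*Proof:* Since $\sum_{j\ne i}\rho_j=\ell-\rho_i$, the $i$-th constraint in (3) reads

$$
\|u-f_i(x)\|-\rho_i(x)\le z-\ell(x).
$$

By Proposition 4.1, the pair $(\ell(x),f(x))$ satisfies it for every $i$, and is therefore feasible.

Now choose $i$ with $x\in\mathcal X_i$. Then $f_i(x)=f(x)$ and $\rho_i(x)=0$, so every feasible pair satisfies

$$
\|u-f(x)\|\le z-\ell(x). \tag{6}
$$

Thus $z\ge\ell(x)$, and equality forces $u=f(x)$.

Finally, $(z-\sigma(x))^2$ is strictly increasing in $z$ for $z\ge\ell(x)$, so it has the same minimizer. The choice $\sigma=0$ is allowed because $\ell\ge0$. □

This solves problem (1) and proves the invertibility and complexity theorems of [9, Theorems 5.6 and 5.7]. If $\mathcal X$ is a polytope and a bounded constraint set is desired, one may add $z\le\max_{\mathcal X}\ell$; boundedness then follows from (6).

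**Remark 5.1** The tools behind the earlier proofs now follow as consequences.

First, for $d_u=1$, Proposition 4.1 gives $f=\max_i\big(f_i+\sum_{j\ne i}\rho_j\big)-\ell$ on $\mathcal X$. This is a difference-of-convex decomposition.

Second, suppose $\ell$ is affine on a nonempty convex set $C\subseteq\mathcal X$. Each of its convex summands $\rho_j$ is then affine on $C$. Some $\rho_i$ vanishes at a relative interior point of $C$ and, being nonnegative, vanishes on all of $C$. Hence $C\subseteq\mathcal X_i$. For a partition, the domains of linearity of the convex function $\ell$ therefore form a subdivision that retains all the original boundaries, as required in [9, Theorem 4.2].

### 5.2 Explicit Constraints for Polytopic Partitions

Theorem 5.1 does not depend on this subsection, which shows that the elimination step can be avoided in the setting of [9].

Consider a polytopic partition. For each region, choose an interior point $c_i$ and a number $r_i\ge\max_{y\in\mathcal X_i}\|y-c_i\|$. Normalize its inequalities so that $\mathcal X_i=\{x: a_{ik}^T(x-c_i)\le1,\ k\in\mathcal I_{m_i}\}$, and set

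$$
q_i(x):=\max\Big\{0,\ \max_{k\in\mathcal I_{m_i}} a_{ik}^T(x-c_i)-1\Big\}.
$$

**Proposition 5.1** *For a polytopic partition, Theorem 5.1 remains true if each $\rho_i$ is replaced by $Lr_iq_i$, both in (3) and in the sum $\ell$.*

*Proof:* The point $y=c_i+(x-c_i)/(1+q_i(x))$ lies in $\mathcal X_i$, and $x-y=q_i(x)(y-c_i)$. Hence $Lr_iq_i\ge\rho_i$. The new penalty thus bounds $\|f-f_i\|$ on $\mathcal X$ and vanishes on $\mathcal X_i$, which is all that the proof of Theorem 5.1 uses. Each left-hand side in (3) is now a sum of maxima of affine functions. Choosing one term from each maximum, in all possible ways, lists the linear inequalities of $\Pi$. □

This list can be exponentially long in $N$ and may contain many redundant inequalities. No improvement in the number of constraints is claimed for general partitions.

A short list is available when the partition has a *convex lifting*. This is a function $\lambda:\mathcal X\to\mathbb R$ with affine pieces $\lambda_i$ such that $\lambda=\lambda_i$ on $\mathcal X_i$ and $\lambda>\lambda_i$ on $\mathcal X\setminus\mathcal X_i$. In this case, the same argument also verifies the particular programs of [9, Theorems 5.4 and 5.5].

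**Proposition 5.2** *Let $f$ be continuous PWA over a polytopic partition with a convex lifting $\lambda$, and let $V$ be the set of all vertices of the regions. For sufficiently small $\varepsilon>0$, consider*

$$
P:=\operatorname{conv}\{(v,\lambda(v),f(v)):v\in V\},
$$

$$
\Pi_\lambda:=\{(x,z,u):\ x\in\mathcal X,\ \ \lambda_i(x)+\varepsilon\|u-f_i(x)\|\le z\ \text{ for all } i\in\mathcal I_N\}.
$$

*With either constraint set and any $x\in\mathcal X$, the pair $(\lambda(x),f(x))$ is the unique minimizer of $z$, and of $(z-\sigma(x))^2$ whenever $\sigma\le\lambda$.*

*Proof:* Choose $\varepsilon>0$ so that $\varepsilon\|f(v)-f_i(v)\|\le\lambda(v)-\lambda_i(v)$ for all $v\in V$ and all $i$. This is possible because both sides vanish if $v\in\mathcal X_i$, and the right-hand side is positive otherwise. Then $P\subseteq\Pi_\lambda$ by convexity.

Since $\lambda$ and $f$ are affine on each region, $P$ contains $(x,\lambda(x),f(x))$. For $x\in\mathcal X_i$, the $i$-th constraint of $\Pi_\lambda$ gives $\varepsilon\|u-f(x)\|\le z-\lambda(x)$. The conclusion follows as it did from (6). □

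Apart from those of $\mathcal X$, the set $\Pi_\lambda$ has only $2d_uN$ linear inequalities.

## 6 Applications to Linear Optimal Control

Consider the system $x_{k+1}=Ax_k+Bu_k$. As in [9], a *linear optimal control problem* minimizes a linear or quadratic function of the current state and the predicted states and inputs, subject to linear inequalities that may couple all of them. Only the first input is applied.

**Theorem 6.1** *Any control law $f$ satisfying Assumption 3.1 is the first input of the unique solution of a linear optimal control problem with two prediction steps. The cost may be chosen linear or convex quadratic.*

*Proof:* Let $z$ denote the first coordinate of the second input $u_{k+1|k}$, and constrain its other coordinates to be zero. Impose $(x_k,z,u_{k|k})\in\Pi$ and minimize $z$ or $z^2$. The predicted states are determined by the inputs and are subject to no further constraint. By Theorem 5.1, the unique solution has $u_{k|k}=f(x_k)$. □

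This is [9, Theorem 6.1]. As there, the second input is an artificial variable that is never applied.

## 7 Illustrative Example

Let $f$ be the saturation function on $\mathbb R$, with pieces $-1$, $x$ and $1$ on $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$. It is neither convex nor concave. With $L=1$,

$$
\rho_1=\max\{0,x+1\},\qquad \rho_2=\max\{0,|x|-1\},\qquad \rho_3=\max\{0,1-x\},
$$

so that $\ell(x)=2\max\{1,|x|\}$. The constraints (3) become

$$
\begin{aligned}
|u+1|+\max\{-2x,\ |x-1|\}&\le z,\\
|u-x|+\max\{2,\ 1+|x|\}&\le z,\\
|u-1|+\max\{2x,\ |x+1|\}&\le z.
\end{aligned}
$$

For $|x|\le1$, the second constraint is $|u-x|+2\le z$, and $(z,u)=(2,x)$ satisfies all three. For $x\ge1$, the third is $|u-1|+2x\le z$, and $(z,u)=(2x,1)$ satisfies all three. The case $x\le-1$ is symmetric. Minimizing $z$ therefore returns $u=f(x)$.

## 8 Conclusions

A continuous PWA function on a convex polyhedron is recovered by the constraints (3), with one auxiliary variable and a unique optimal solution. On a given region, the corresponding constraint fixes the optimizer, while the distance penalties leave enough slack in all the others. This proves the inverse optimality theorem of [9] and its two-step control consequence directly from the original regions.

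## References

1. Bemporad, A., Morari, M., Dua, V., Pistikopoulos, E.N.: The explicit linear quadratic regulator for constrained systems. Automatica **38**(1), 3–20 (2002)
2. Baes, M., Diehl, M., Necoara, I.: Every continuous nonlinear control system can be obtained by parametric convex programming. IEEE Trans. Autom. Control **53**(8), 1963–1967 (2008)
3. Hempel, A.B., Goulart, P.J., Lygeros, J.: Every continuous piecewise affine function can be obtained by solving a parametric linear program. In: European Control Conference, Zürich, pp. 2657–2662 (2013)
4. Hempel, A.B., Goulart, P.J., Lygeros, J.: Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Autom. Control **60**(4), 1064–1069 (2015)
5. Melzer, D.: On the expressibility of piecewise-linear continuous functions as the difference of two piecewise-linear convex functions. Math. Program. Study **29**, 118–134 (1986)
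6. Kripfganz, A., Schulze, R.: Piecewise affine functions as a difference of two convex functions. Optimization **18**(1), 23–29 (1987)
7. Zalgaller, V.A.: Representation of functions of several variables by differences of convex functions. J. Math. Sci. **100**, 2209–2227 (2000)
8. Brandenburg, M.-C., Grillo, M., Hertrich, C.: Decomposition polyhedra of piecewise linear functions. In: International Conference on Learning Representations (2025). arXiv:2410.04907
9. Nguyen, N.A., Olaru, S., Rodriguez-Ayerbe, P., Hovd, M., Necoara, I.: Constructive solution of inverse parametric linear/quadratic programming problems. J. Optim. Theory Appl. **172**, 623–648 (2017). Theorem numbers refer to the authors' manuscript
10. Nguyen, N.A., Olaru, S., Rodriguez-Ayerbe, P., Hovd, M., Necoara, I.: On the lifting problems and their connections with piecewise affine control law design. In: European Control Conference, Strasbourg (2014)
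11. Nguyen, N.A., Olaru, S., Rodriguez-Ayerbe, P.: Inverse parametric linear/quadratic programming problem for continuous PWA functions defined on polyhedral partitions of polyhedra. In: 54th IEEE Conference on Decision and Control, Osaka (2015)
12. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
13. Horst, R., Thoai, N.V.: DC programming: overview. J. Optim. Theory Appl. **103**(1), 1–43 (1999)
14. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289** (1989)
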